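# A greedy algorithm with exchanges for the random generalized assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Romeijn and Romero Morales proved that a greedy algorithm guided by dual multipliers has vanishing *relative* error on random instances of the Generalized Assignment Problem. We add a randomized exchange phase and study the *absolute* error. For $n$ jobs and a fixed number of machines, the resulting algorithm runs in $O(n)$ time and is asymptotically feasible whenever the excess capacity is positive. Suppose also that the density of the job data is positive exactly on a connected open set, and that no capacity equals the expected total requirement on its machine. Then the absolute error tends to zero with probability one. If, moreover, the density is bounded, and locally bounded away from zero on that set, the cost exceeds the LP bound by $O(\ln^2 n/n)$. When assigning by cost alone overloads a machine in expectation, with high probability no feasible solution improves on this order. For independent coefficients with densities bounded above and below, we obtain an error bound that is polynomial in the number of machines and the inverse excess capacity.

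*Keywords*: Generalized Assignment Problem; Greedy heuristic; Absolute error; Integrality gap

## 1. Introduction

An instance of the *Generalized Assignment Problem* (GAP) consists of $n$ jobs and $m\ge2$ machines. Placing job $j$ on machine $i$ costs $c_{ij}$ and uses $a_{ij}$ units of the capacity $b_i$. A cheapest placement of all jobs solves

$$
\begin{aligned}
\min\quad&\sum_{i=1}^m\sum_{j=1}^n c_{ij}x_{ij}\\
\text{s.t.}\quad&\sum_{j=1}^n a_{ij}x_{ij}\le b_i,&&i=1,\dots,m,\\
&\sum_{i=1}^m x_{ij}=1,&&j=1,\dots,n,\\
&x_{ij}\in\{0,1\},&&i=1,\dots,m;\ j=1,\dots,n.
\end{aligned}
$$

We choose units so that all costs and requirements lie in $[0,1]$.

The problem goes back to Ross and Soland [15], and greedy heuristics for it to Martello and Toth [12]. Romeijn and Piersma [13] studied a general stochastic model and showed that the sign of an *excess capacity* $\Delta$ decides whether large instances are feasible. In this model, Romeijn and Romero Morales [14] analyzed the greedy algorithm with weights $c_{ij}+\lambda_ia_{ij}$ and proved it asymptotically feasible and optimal. Their proofs bound the absolute error by $O(1)$ for the optimal dual multipliers, and by $o(n)$ for the limit of these multipliers. Besides $\Delta>0$, both results need a *slack condition* [14, Assumption 4.4], under which some capacity remains unused. The approach was later extended to nonlinear problems [17].

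Smaller errors have been reached by enumeration. Lueker [10] bounded the integrality gap of the uniform random knapsack problem by $O(\ln^2n/n)$. Goldberg and Marchetti-Spaccamela [7] gave a lower bound of this order and an exact algorithm, and Beier and Vöcking [1] solved that problem in expected time $n\,\mathrm{polylog}\,n$. Dyer and Frieze proved gap bounds of the same order for the multidimensional knapsack problem [5] and for the GAP with independent uniform coefficients [6]. Their algorithm for the GAP is exact, and its running time is, with high probability, a polynomial whose degree depends on $m$. For other random integer programs, Borst et al. [3] obtained gap bounds with polynomial dependence on $m$, and remarked that they knew no efficient way to compute the underlying rounding. See [4] for a recent gap bound for two-stage programs.

In this paper we follow the greedy assignment by exchanges of jobs that are nearly indifferent between two machines. An exchange affects only two loads, so the rounding problem splits into at most $m$ planar subset sum problems. The algorithm is randomized and does not need to know the distribution. It solves two linear programs and performs $O(m^2n)$ further operations, which is $O(n)$ time in total for fixed $m$. Assuming $\Delta>0$, but not the slack condition, we prove the following.

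* Let $m$ be fixed. Under the regularity conditions that [14] imposes for its limiting multipliers, and in fact under weaker ones, the absolute error tends to zero with probability one (Theorem 4.7).
* If the density is also bounded, and locally bounded away from zero, the cost is within $O(\ln^2n/n)$ of the LP bound with probability one (Theorem 4.11). This is the order of the integrality gap itself when assigning by cost alone overloads a machine in expectation (Theorem 4.14).
* For independent coefficients with densities between $1/\phi$ and $\phi$, the error is at most $\mathrm{poly}(m,\phi,1/\Delta)\ln^2n/n$ with high probability, once $n\ge\mathrm{poly}(m,\phi,1/\Delta)$. Thus $m$ may grow like a small power of $n$ (Theorem 4.12).

Section 2 collects facts about the LP-relaxation. Section 3 presents the algorithm and its deterministic properties, and Section 4 contains the probabilistic analysis. Section 5 summarizes the results. Two technical lemmas are proved in the appendix.

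## 2. LP-relaxation

We write $|\cdot|$ for the maximum norm and $|\cdot|_1$ for the sum norm. Balls refer to the maximum norm, and squares are axis-parallel. For an assignment $x$, let $x(j)$ be the machine of job $j$, let $z(x)$ be the total cost, and let $\ell_i(x)$ be the load of machine $i$.

For $\lambda\in\mathbb R^m_+$, define the weights, the reduced costs and the dual function by

$$
f_\lambda(i,j)=c_{ij}+\lambda_ia_{ij},\qquad r_\lambda(i,j)=f_\lambda(i,j)-\min_sf_\lambda(s,j),
$$

$$
D(\lambda)=\sum_j\min_if_\lambda(i,j)-\lambda^\top b .
$$

By duality, the LP-relaxation (LPR) is feasible if and only if $D$ is bounded above, and then its value is $z^{\rm LPR}=\max_{\lambda\ge0}D(\lambda)$. Expanding the definitions gives, for every assignment $x$,

$$
z(x)=D(\lambda)+\sum_jr_\lambda(x(j),j)+\sum_i\lambda_i\,(b_i-\ell_i(x)).\tag{1}
$$

Let $x^\lambda$ place each job on a machine of minimal weight, with ties going to the lowest index. Call an instance *generic* if, for every $\lambda$, at most $m$ jobs have more than one machine of minimal weight. The first lemma is a version of the observation of Benders and van Nunen [2] that few jobs are split.

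**Lemma 2.1.** *Let the instance be generic and let $\lambda$ maximize $D$. Then $\ell_i(x^\lambda)\le b_i+m$ for all $i$, and $\ell_i(x^\lambda)\ge b_i-m$ whenever $\lambda_i>0$.*

**Proof.** By complementary slackness, an optimal solution of (LPR) uses only machines of minimal weight, and fills every machine with $\lambda_i>0$. It therefore agrees with $x^\lambda$ on all but at most $m$ jobs. □

**Lemma 2.2.** *Let the instance be generic. Suppose that (LPR) with capacities $b_i-m$ is feasible, with optimal multipliers $\lambda'$. Then $x^{\lambda'}$ is feasible for the original GAP, and $z(x^{\lambda'})\le z^{\rm LPR}+2m|\lambda'|_1$.*

**Proof.** Apply Lemma 2.1 with the reduced capacities. It gives $\ell_i(x^{\lambda'})\le b_i$ for all $i$, and $b_i-\ell_i(x^{\lambda'})\le2m$ whenever $\lambda'_i>0$. Now use (1) and $D(\lambda')\le z^{\rm LPR}$. □

## 3. A greedy algorithm with exchanges

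### 3.1. Existing greedy algorithms

The algorithms of [12,14] treat the jobs in decreasing order of *desirability*, the difference between the two smallest weights of a job. With optimal multipliers $\lambda$, the algorithm of [14] reproduces $x^\lambda$ on all jobs that (LPR) does not split. The few remaining jobs can contribute an amount of constant order to both sums in (1). To remove this loss, we must fill the machines with $\lambda_i>0$ almost exactly, while moving only jobs of low desirability. This is also the strategy behind the gap bounds in [3,5,6,10].

### 3.2. The new algorithm

Let $\lambda$ maximize $D$. Call machine $i$ *critical* if $\ell_i(x^\lambda)\ge b_i-m$. Define rounded multipliers $\mu_i=\lfloor n\lambda_i\rfloor/n$, so that

$$
0\le f_\lambda(i,j)-f_\mu(i,j)\le1/n .\tag{2}
$$

For a point $(a,c)\in\mathbb R^{2m}$, write $f_\mu(i)=c_i+\mu_ia_i$. For $i\ne k$ and $\tau>0$, put

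$$
S_{ik}(\mu,\tau)=\{(a,c):\ f_\mu(s)-f_\mu(i)>\tau/2\ \text{ for all }s\ne i,\quad f_\mu(k)-f_\mu(i)\le\tau\}.
$$

A job with data in this set prefers machine $i$ but can be moved cheaply to machine $k$. Swapping a job $j$ on machine $i$ with a job $j'$ on machine $k$ changes $(\ell_i,\ell_k)$ by

$$
X(j,j')=(a_{ij'}-a_{ij},\ a_{kj}-a_{kj'}).
$$

Let $L=\lceil\ln n\rceil$. For each power of two $g$ with $2\le g\le n^{1/10}$, the algorithm has two *rounds*, with the following parameters.

| Round | $\tau$ | $\varepsilon$ | $K$ | $N$ | $M$ |
|---|---|---|---|---|---|
| coarse | $1/g^2$ | $1/g$ | $g$ | $0$ | $0$ |
| fine | $g^4L/n$ | $g^3L^2/n$ | $g^2L$ | $gL$ | $\lceil n/(g^2L)\rceil$ |

In both cases $\tau\ge2/n$. The next procedure selects swaps that nearly fill machine $i$ and leave the load of machine $k$ nearly unchanged. It fails if it runs out of jobs.

**Procedure Exchange$(i,k)$**

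*Step* 0: Among the jobs $j\le n/g$ with $j\equiv i\pmod m$, list in $P$ those with data in $S_{ik}(\mu,\tau)$, and in $P'$ those with data in $S_{ki}(\mu,\tau)$. Order both lists by index and truncate them after $\lfloor n^{1/4}\rfloor$ entries. Set
$$T=(b_i-\ell_i(x^\lambda)-\varepsilon,\ -\varepsilon).$$

*Step* 1: Reserve the first $2N$ jobs of each list and pair them in order. Let $X_1,\dots,X_{2N}$ be the load changes of these pairs. Set $y=T-\frac12\sum_{r=1}^{2N}X_r$.

*Step* 2: Repeat $K$ times: among the unreserved, unselected jobs, select the pair $(j,j')\in P\times P'$ minimizing $|y-X(j,j')|$, and replace $y$ by $y-X(j,j')$.

*Step* 3: In a coarse round, succeed if $|y|\le\varepsilon$. In a fine round, use independent uniform signs $\sigma_r=\pm1$ to draw $M$ independent samples of each of
$$U=\tfrac12\sum_{r=1}^N\sigma_rX_r,\qquad V=\tfrac12\sum_{r=N+1}^{2N}\sigma_rX_r .$$
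By sorting, look for samples such that $U$ and $y-V$ lie in the same cell of the grid $\varepsilon\mathbb Z^2$. If there are such samples, also select the reserved pairs that have $\sigma_r=1$ in them, and succeed.

Step 3 combines the two-list search of Horowitz and Sahni [9] with the use of random subset sums as fresh samples, an idea found in Lyubashevsky [11].

**Greedy algorithm with exchanges**

*Step* 0: Compute $\lambda$ and $x^\lambda$; if (LPR) is infeasible, STOP. If the vector $\lambda'$ of Lemma 2.2 exists, record $x^{\lambda'}$ as a candidate.

*Step* 1: In each round, call Exchange$(i,k)$ for every critical $i$ and every $k\ne i$. The round *succeeds* if each critical $i$ has a successful call. In that case take one such call for each critical $i$, apply the selected swaps to $x^\lambda$, and record the result as a candidate.

*Step* 2: Return the cheapest feasible candidate, if there is one.

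### 3.3. Properties of the exchanges

**Proposition 3.1.** *For a generic instance, a successful round produces a feasible assignment $x$ with*
$$z(x)-z^{\rm LPR}\le3m(K+2N)\tau+2m\varepsilon|\lambda|_1 .$$

**Proof.** By (2) and $\tau\ge2/n$, the assignment $x^\lambda$ places the jobs of $P$ on $i$ and those of $P'$ on $k$. Moving one of them to the other machine incurs a reduced cost of at most $\tau+1/n\le3\tau/2$. Calls with different $i$ use disjoint sets of jobs. At most $2m(K+2N)$ jobs are moved, which bounds the first sum in (1).

Consider a successful call, and let $y$ have its final value. The selected swaps change $(\ell_i,\ell_k)$ by $T+(U+V-y)$, where $U=V=0$ in a coarse round. This vector is within $\varepsilon$ of $T$. Applied alone, the call would therefore bring $\ell_i$ into $[b_i-2\varepsilon,b_i]$, and it changes $\ell_k$ by an amount in $[-2\varepsilon,0]$. Adding up the chosen calls shows that $x$ is feasible and that every critical machine has slack at most $2m\varepsilon$. The other machines have $\lambda_i=0$ by Lemma 2.1. This bounds the second sum in (1). □

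**Lemma 3.2.** *Let $Q$ be a square of side $\delta$, and let $0<\eta\le\delta/4$. Suppose that every subsquare of $Q$ of side $\eta$ contains $(a_{ij},a_{kj})$ for at least $K$ unreserved jobs from each of $P$ and $P'$. Then Step 2 of Exchange$(i,k)$, started at $y_0$, ends with*
$$|y|\le\max\{|y_0|-K\delta/4,\ \eta\}.$$

**Proof.** In a given iteration, obtain $v$ by clipping the components of $y$ to $[-\delta/2,\delta/2]$. Consider the two subsquares of side $\eta$ whose centers differ from that of $Q$ by $\pm(v_1,-v_2)/2$. Each still contains an available job from each list, so some available pair has $|X(j,j')-v|\le\eta$. The new value of $|y|$ is thus at most
$$(|y|-\delta/2)_++\eta\le\max\{|y|-\delta/4,\ \eta\}.$$
The claim follows by induction. □

### 3.4. Computational complexity

We count arithmetic operations, comparisons, roundings and random bits at unit cost.

**Theorem 3.3.** *Apart from computing $\lambda$ and $\lambda'$, the algorithm takes $O(m^2n)$ operations. For fixed $m$, its total running time is $O(n)$.*

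**Proof.** Forming all lists of one round takes $O(m^2n/g)$ operations. The rest of a call takes $O(Kn^{1/2}+MN+ML)$ operations, which is $O(n/g)$ because $g\le n^{1/10}$. Candidates from the rounds are stored and priced through their lists of swaps. Summing over the powers of two gives the first claim.

For the second, (LPR) is an $m$-dimensional linear multiple choice knapsack problem. Zemel [19] solves the dual of such a problem in linear time when $m$ is fixed. □

## 4. Probabilistic analysis of the algorithm

### 4.1. A probabilistic model

We use the model of [13,14]. The job data $(A_j,C_j)$, $j=1,2,\dots$, are i.i.d. vectors with a density on $[0,1]^{2m}$, and $b_i=\beta_in$ with $\beta_i>0$. The components belonging to one job may be dependent. Except in Proposition 4.9 and Section 4.5, the number $m$, the vector $\beta$ and the density are fixed as $n\to\infty$.

Let $Z_n$ and $Z_n^{\rm LPR}$ be the optimal values of the GAP and of (LPR). Let $Z_n^{\rm GE}$ be the cost returned by the algorithm. Then $Z_n^{\rm LPR}\le Z_n\le Z_n^{\rm GE}$, so a bound on $Z_n^{\rm GE}-Z_n^{\rm LPR}$ also bounds the absolute error. Probabilities include the random signs.

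**Assumption 4.1.** With $\Omega$ denoting the unit simplex,
$$\Delta=\min_{\lambda\in\Omega}\Big(\lambda^\top\beta-\mathscr E\big(\min_i\lambda_iA_{i1}\big)\Big)>0 .$$

For $\Delta<0$, large instances are infeasible with probability one [13]. Put
$$H=4/\Delta,\qquad \Gamma_n=\{\mu\in n^{-1}\mathbb Z_+^m:\ |\mu|_1\le H\}.$$
The set $\Gamma_n$ has at most $(1+Hn)^m$ elements.

**Lemma 4.2.** *The instance is generic with probability one. If Assumption 4.1 holds and $n\ge4m/\Delta$, then with probability at least $1-(1+8/\Delta)^me^{-n\Delta^2/8}$ both linear programs are feasible and $|\lambda|_1,|\lambda'|_1\le H$.*

**Proof.** Ties for $m+1$ distinct jobs give $m+1$ equations $\lambda_iA_{ij}-\lambda_kA_{kj}=C_{kj}-C_{ij}$ in $m$ unknowns. Given the requirements, the right-hand sides have a joint density. Each of the finitely many such systems is therefore solvable with probability zero.

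Choose a $(\Delta/8)$-net of $\Omega$ with at most $(1+8/\Delta)^m$ points. Apply Hoeffding's inequality, with deviation $\Delta/4$, to $n^{-1}\sum_j\min_iv_iA_{ij}$ at each net point $v$. This average and its mean are 1-Lipschitz in $v$. Hence, with the stated probability,
$$\sum_j\min_iv_iA_{ij}-v^\top b\le-n\Delta|v|_1/2\qquad\text{for all }v\ge0 .$$
Both dual functions are then at most $n-n\Delta|v|_1/2+m|v|_1\le n-n\Delta|v|_1/4$ at $v$. They are non-negative at the origin, and the claim follows. □

### 4.2. Asymptotic feasibility

Lemmas 2.2 and 4.2 and the Borel–Cantelli lemma give the following result.

**Theorem 4.3.** *Under Assumption 4.1, with probability one, for all large $n$ the algorithm returns a feasible solution and $Z_n^{\rm GE}-Z_n^{\rm LPR}\le8m/\Delta$.*

We claim little novelty for this step. Reducing capacities is a known device (cf. [17]), and a similar bound follows from the rounding theorem of Shmoys and Tardos [18].

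Doing without the slack condition matters, however. That condition prevents the limiting dual function from having a maximizer with all components positive. If the model is symmetric in the machines, averaging a non-zero maximizer over all permutations produces just such a maximizer. So the slack condition excludes every symmetric model with non-zero limiting multipliers.

### 4.3. Vanishing absolute error

**Assumption 4.4.**

(i) The density of $(A_1,C_1)$ is positive on a connected open set $W$ and zero outside it.

(ii) $\mathscr E(A_{i1})\ne\beta_i$ for all $i$.

The results of [14] for the limiting multipliers require the set of positive density to be open and convex. They also require $\mathscr E(A_{i1})>\beta_i$ and a further condition on the costs.

We first show that a critical machine attracts a positive fraction of the jobs, but not all of them. Let $p_i(v)$ be the probability that $x^v$ places job 1 on machine $i$. Ties have probability zero, so $p_i$ is continuous. Put
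$$\eta_0=\tfrac12\min_i\min\{\beta_i,\ |\mathscr E(A_{i1})-\beta_i|\},$$
and define the compact sets
$$\Lambda_i=\{v\ge0:\ |v|_1\le H,\ \ \eta_0\le p_i(v)\le1-\eta_0\}.$$

**Lemma 4.5.** *Under Assumptions 4.1 and 4.4, with probability one, for all large $n$ we have $\mu\in\Lambda_i$ for every critical machine $i$.*

**Proof.** Let $x^\lambda$ place $n_i$ jobs on the critical machine $i$. By Lemma 2.1, $|\ell_i(x^\lambda)-\beta_in|\le m$. Requirements are at most 1, so $n_i\ge\beta_in-m$ and
$$n-n_i\ge\Big|\sum_jA_{ij}-\ell_i(x^\lambda)\Big|\ge|\mathscr E(A_{i1})-\beta_i|\,n-o(n).$$
The data for which $x^v$ chooses machine $i$ form an intersection of $m-1$ half-spaces. Such sets form a Vapnik–Chervonenkis class, so the uniform strong law gives $n_i/n-p_i(\lambda)\to0$. Finally, $|\lambda|_1\le H$ for large $n$, so $p_i(\lambda)-p_i(\mu)\to0$ by uniform continuity. □

Connectedness now provides each critical machine with a partner for exchanges in both directions.

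**Lemma 4.6.** *Under Assumptions 4.1 and 4.4, there are $\gamma>0$ and a compact set $W_0\subset W$ such that, for every $i$ and $\mu\in\Lambda_i$, some machine $k\ne i$ and some point $w\in W_0$ have the following property. Let $0<\tau\le\gamma$. Let all coordinates of $(a,c)$ other than $c_k$ be within $\gamma$ of those of $w$, and put $t=f_\mu(k)-f_\mu(i)$. Then*

(i) *$t\in(\tau/2,\tau]$ implies $(a,c)\in W_0\cap S_{ik}(\mu,\tau)$;*

(ii) *$-t\in(\tau/2,\tau]$ implies $(a,c)\in W_0\cap S_{ki}(\mu,\tau)$.*

**Proof.** See the appendix. □

**Theorem 4.7.** *Under Assumptions 4.1 and 4.4, $Z_n^{\rm GE}-Z_n^{\rm LPR}\to0$ with probability one.*

**Proof.** Fix a power of two $g\ge2$ with $g\gamma\ge2(m+1)$, and consider the coarse round for $g$. Here $\tau\le1/g\le\gamma/2$. Put $\rho=\tau/(5(2+H))$, and cover $W_0$ by finitely many balls of radius $\rho/2$ centered in $W_0$. Each has positive probability. So, with probability one, there is an $n_1$ such that each ball contains the data of at least $g$ jobs $j\le n_1$ from each residue class modulo $m$.

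Take $n$ so large that $n/g$ and $n^{1/4}$ exceed $n_1$, that $g\le n^{1/10}$, and that the conclusions of Lemmas 4.2 and 4.5 hold. Let $i$ be critical, and take $k$ and $w$ from Lemma 4.6. Let $Q$ be the square of side $2\gamma$ centered at the $(a_i,a_k)$-coordinates of $w$.

Let $Q'$ be a subsquare of $Q$ of side $1/g$. Modify $w$ by moving $(a_i,a_k)$ to the center of $Q'$ and choosing $c_k$ so that $t=3\tau/4$. On the ball of radius $\rho$ around the new point, $(a_i,a_k)$ stays in $Q'$ and $t$ changes by at most $\tau/5$. This ball therefore lies in $W_0\cap S_{ik}(\mu,\tau)$, and it contains one of the covering balls. Hence $P$ has at least $g$ jobs with $(a_{ij},a_{kj})\in Q'$. Taking $t=-3\tau/4$ gives the same for $P'$.

Apply Lemma 3.2 with $\delta=2\gamma$ and $\eta=1/g$. Since $|y_0|\le m+1\le K\delta/4$, the call Exchange$(i,k)$ succeeds. So the round succeeds, and Proposition 3.1 gives
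$$\limsup_{n\to\infty}\,(Z_n^{\rm GE}-Z_n^{\rm LPR})\le m(3+2H)/g .$$
Now let $g\to\infty$. □

### 4.4. The rate of convergence

The fine rounds rest on a local lower bound for random subset sums. Its proof follows the Fourier approach of Hoberg and Rothvoss [8] and Borst et al. [3]. Put $\kappa=10^{-4}$.

**Lemma 4.8.** *Let $p,\varepsilon\in(0,1]$. Let $X_1,\dots,X_N$ be independent vectors in $[-1,1]^2$, each with a density that is at least $p$ on $[-p,p]^2$. With probability at least $1-700N\varepsilon^{-2}e^{-\kappa p^5N}$ over these vectors, the sum $U=\frac12\sum_r\sigma_rX_r$ satisfies*
$$\Pr\nolimits_\sigma(|U-u|<\varepsilon/2)\ge\kappa\varepsilon^2/N\qquad\text{for all }u\text{ with }|u|\le\kappa p^5\sqrt N .$$

**Proof.** See the appendix. □

Call a triple $(\mu,i,k)$ *$\delta$-regular* if there is a square $Q$ of side $\delta$ such that, for all $0<\tau\le\delta$, both $S=S_{ik}(\mu,\tau)$ and $S=S_{ki}(\mu,\tau)$ satisfy

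$$\Pr\big((A_1,C_1)\in S\big)\le\tau/\delta,\tag{3}$$

$$\Pr\big((A_1,C_1)\in S,\ (A_{i1},A_{k1})\in B\big)\ge\delta\tau\,\mathrm{area}(B)\quad\text{for all Borel sets }B\subset Q.\tag{4}$$

The next proposition holds for every $m\ge2$ and every density.

**Proposition 4.9.** *There is an absolute constant $d$ with the following property. Let $0<\delta\le\min\{1,\Delta\}$ and $n\ge(m/\delta)^d$. Outside an event of probability at most $n^{-2}$, we have $\mu\in\Gamma_n$ and the following implication holds. If every critical $i$ has a $k$ for which $(\mu,i,k)$ is $\delta$-regular, then the algorithm returns a feasible solution with*
$$Z_n^{\rm GE}-Z_n^{\rm LPR}\le(m/\delta)^d\,\frac{\ln^2n}{n}.$$

**Proof.** Put $p=\delta^6/4$, and let $g$ be the least power of two exceeding $(m/\delta)^{d_1}$. Below we need $g$ to exceed finitely many constant multiples of fixed powers of $m/\delta$. Since $m/\delta\ge2$, a large absolute constant $d_1$ achieves this. We then take $d$ so large that $n\ge(gL)^{40}$. The fine round for $g$ is then executed, and
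$$\tau\le\delta,\qquad\varepsilon\le n^{-1/2},\qquad gL\le M\le n .$$
The exceptional event of Lemma 4.2 has probability at most $n^{-3}$, and we discard it.

*The lists.* Fix a deterministic $\delta$-regular triple $(\mu,i,k)$ with $\mu\in\Gamma_n$, together with its square $Q$. Form the lists $P$ and $P'$ without truncation. Divide $Q$ into 64 squares of side $\delta/8$. We need three properties:

(a) Both lists have at most $n^{1/4}$ entries.

(b) Each of the 64 squares contains $(A_{ij},A_{kj})$ for at least $2g^2L\ge K+2N$ jobs of each list.

(c) Both $X_1,\dots,X_N$ and $X_{N+1},\dots,X_{2N}$ satisfy the conclusion of Lemma 4.8.

By (3), the length of each list is binomial with mean at most $g^3L/\delta\le n^{1/4}/6$. By (4), each count in (b) is binomial with mean at least
$$\Big\lfloor\frac n{gm}\Big\rfloor\frac{\delta^3\tau}{64}\ge\frac{\delta^3g^3L}{128m}\ge4g^2L .$$
Chernoff bounds show that (a) or (b) fails with probability $O(e^{-gL})$.

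For (c), condition on which jobs belong to each list, and suppose that both lists have at least $2N$ entries. The points $(A_{ij},A_{kj})$ of the reserved jobs remain independent. By (3) and (4), each has density at least $\delta^2$ on $Q$. A translate of $Q$ by a vector of norm at most $\delta/2$ meets $Q$ in area at least $\delta^2/4$. So the $X_r$ are independent, with densities at least $\delta^6/4=p$ on $[-\delta/2,\delta/2]^2\supset[-p,p]^2$, and Lemma 4.8 applies.

Since $N\varepsilon^{-2}\le n^2$, one of (a)–(c) fails with probability $O(n^2e^{-\kappa p^5gL})$. There are at most $m^2(1+Hn)^m\le n^{3m}$ triples, and we may assume $\kappa p^5g\ge3m+10$. So, outside an event of probability at most $n^{-3}$, properties (a)–(c) hold for all regular triples simultaneously. In particular, they hold for the regular triples containing the data-dependent vector $\mu$ of the algorithm.

*The search.* Fix such data, and consider Exchange$(i,k)$ for a critical $i$ and a regular triple. Every subsquare of $Q$ of side $\delta/4$ contains one of the 64 squares. Moreover,
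$$|y_0|\le m+\varepsilon+N\le3N\le K\delta/4 .$$
By Lemma 3.2, Step 2 ends with $|y|\le1$.

Put $R=\kappa p^5\sqrt N\ge3$ and $q=\kappa\varepsilon^2/N$. Call a grid cell *central* if its center has norm at most $R-1$. There are at least $(R/\varepsilon)^2\ge2M$ central cells. By (c), each of $U$ and $y-V$ falls in any given central cell with probability at least $q$.

At most half of the central cells are ever occupied by samples of $U$. So each new sample occupies a new central cell with conditional probability at least
$$\omega=\tfrac12q(R/\varepsilon)^2=\tfrac12\kappa^3p^{10}.$$
Except with probability $e^{-\omega M/8}$, at least $\omega M/2$ central cells become occupied. In that case all $M$ samples of $y-V$ miss them with probability at most $e^{-q\omega M^2/2}$.

We have $M\ge gL$, and $\varepsilon M\ge gL$ gives $qM^2\ge\kappa gL$. The call thus fails with probability at most $2e^{-\kappa\omega gL/8}\le n^{-4}$. Under the hypothesis of the implication, the round therefore fails with conditional probability at most $mn^{-4}\le n^{-3}$.

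*The cost.* The exceptional events have total probability at most $3n^{-3}\le n^{-2}$. If the round succeeds, Proposition 3.1 gives
$$Z_n^{\rm GE}-Z_n^{\rm LPR}\le(6mg^6+8mg^3/\delta)\,L^2/n .$$
This implies the claimed bound when $d$ is large enough. □

**Assumption 4.10.** The density is at most $\phi<\infty$, and it is bounded away from zero on every compact subset of $W$.

The second condition holds, for example, if the density is continuous on $W$. We can now prove the main result.

**Theorem 4.11.** *Let $m$ be fixed and let Assumptions 4.1, 4.4 and 4.10 hold. There is a constant $\theta$, depending only on the model, such that with probability one, for all large $n$, the algorithm returns in $O(n)$ time a feasible solution with*
$$0\le Z_n^{\rm GE}-Z_n\le Z_n^{\rm GE}-Z_n^{\rm LPR}\le\theta\,\frac{\ln^2n}{n}.$$

**Proof.** Let $\mu\in\Lambda_i$, and take $k$ and $w$ from Lemma 4.6. On each of $S_{ik}(\mu,\tau)$ and $S_{ki}(\mu,\tau)$, the other coordinates confine $c_k$ to an interval of length $\tau/2$. So each set has probability at most $\phi\tau$.

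Let $\phi_0>0$ bound the density from below on $W_0$. Let $\tau\le\gamma$, and let $B$ lie within distance $\gamma$ of the $(a_i,a_k)$-coordinates of $w$. Integrating over the region described in Lemma 4.6 bounds the left side of (4) from below by
$$\phi_0(2\gamma)^{2m-3}(\tau/2)\,\mathrm{area}(B).$$
Hence $(\mu,i,k)$ is $\delta$-regular for a constant $\delta\le\min\{1,\Delta\}$ that does not depend on $\mu$ or $i$. The result follows from Lemma 4.5, Proposition 4.9, the Borel–Cantelli lemma and Theorem 3.3. □

### 4.5. A growing number of machines

**Theorem 4.12.** *There is an absolute constant $d'$ with the following property. Let $m\ge2$ be arbitrary and let Assumption 4.1 hold. Suppose that the $2m$ components of $(A_1,C_1)$ are independent, each with a density between $1/\phi$ and $\phi$ on $[0,1]$. Put $\Xi=m\phi(1+1/\Delta)$. If $n\ge\Xi^{d'}$, then with probability at least $1-n^{-2}$ the algorithm returns a feasible solution with*
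$$Z_n^{\rm GE}-Z_n^{\rm LPR}\le\Xi^{d'}\,\frac{\ln^2n}{n}.$$

**Proof.** Put $u=1/(8\phi m)$ and $\delta=u/(4\phi^4(1+H))$. Then $\delta\le\min\{1,\Delta\}$ and $m/\delta\le\Xi^{12}$. By Proposition 4.9, it suffices to show that every triple $(\mu,i,k)$ with $\mu\in\Gamma_n$ is $\delta$-regular. Inequality (3) follows by conditioning on all coordinates except $c_k$.

For (4), take $Q=[0,\delta]^2$ and $B\subset Q$, and put $t=f_\mu(k)-f_\mu(i)$. Consider the points with
$$(a_i,a_k)\in B,\qquad c_i\in[u,2u],\qquad t\in(\tau/2,\tau],\qquad c_s\ge4u\quad(s\ne i,k).$$
Since $(1+H)\delta\le u$, they satisfy $c_k=c_i+\mu_ia_i-\mu_ka_k+t\in[0,3u]$ and $f_\mu(i)\le3u$. They therefore lie in $S_{ik}(\mu,\tau)$. The conditions on the $c_s$ hold with probability at least $(1-1/(2m))^m\ge1/2$. So these points have probability at least
$$\phi^{-4}\,\mathrm{area}(B)\cdot u\cdot\frac\tau2\cdot\frac12\ge\delta\tau\,\mathrm{area}(B).$$
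Requiring $-t\in(\tau/2,\tau]$ instead gives the same bound for $S_{ki}(\mu,\tau)$. □

As an example, take uniform coefficients and $\beta_i=(1+\zeta)/(m(m+1))$ with $\zeta>0$ fixed. Symmetry and concavity give $\Delta=\zeta/(m(m+1))$. The absolute error then tends to zero in probability, uniformly over $m\le n^{1/(4d')}$. The work is still two linear programs and $O(m^2n)$ further operations.

### 4.6. A matching lower bound

We return to fixed $m$. As in [6,7], we count the assignments of small reduced cost. For $G>0$, call $x$ *$(\mu,G)$-cheap* if
$$\sum_j\big(r_\mu(x(j),j)-1/n\big)_+\le G .$$
By (2), every $x$ with $\sum_jr_\lambda(x(j),j)\le G$ is $(\mu,G)$-cheap for the rounded vector $\mu$.

**Lemma 4.13.** *Let the density be at most $\phi$, and put $\nu=m^2\phi$. For deterministic $\mu$ and $G$, the expected number of $(\mu,G)$-cheap assignments is at most $\exp(\nu+2\sqrt{\nu nG})$.*

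**Proof.** For every $s>0$, the number in question is at most
$$e^{sG}\prod_j\sum_i\exp\big(-s(r_\mu(i,j)-1/n)_+\big).$$
The difference of two weights of a job has density at most $\phi$. So the expected number of non-minimizing machines with reduced cost at most $t$ is at most $\nu t$. The factors of the product are independent, and each has mean at most
$$1+\int_0^\infty se^{-st}\,\nu(t+1/n)\,dt=1+\nu/s+\nu/n .$$
Take $s=\sqrt{\nu n/G}$. □

**Theorem 4.14.** *Let $m$ be fixed, let Assumption 4.1 hold, and let the density be at most $\phi$. Suppose that $\mathscr E\big(A_{i1}\mathbf 1\{C_{i1}=\min_sC_{s1}\}\big)>\beta_i$ for some $i$. Then, with probability tending to one,*
$$Z_n-Z_n^{\rm LPR}>\frac{\ln^2n}{64m^2\phi\,n}.$$

**Proof.** Let $G$ denote the right-hand side. By Lemma 4.2, $\mu\in\Gamma_n$ with probability tending to one.

If $\mu=0$, then $x^\lambda$ places every job on its cheapest machine, except possibly jobs having two costs within $1/n$. The expected number of such jobs is $O(1)$. By the hypothesis, the law of large numbers and Lemma 2.1, it follows that $\Pr(\mu=0)\to0$.

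For deterministic $\mu\in\Gamma_n\setminus\{0\}$, put $I=\{i:\mu_i>0\}$. Let $F_\mu$ be the event that some $(\mu,G)$-cheap assignment satisfies
$$0\le b_i-\ell_i(x)\le G/\mu_i\qquad\text{for all }i\in I.\tag{5}$$
By (1), a feasible solution of cost at most $Z_n^{\rm LPR}+G$ is such an assignment for the rounded optimal multipliers. It thus suffices to prove that $\sum_{\mu\ne0}\Pr(F_\mu)\to0$.

Fix $\mu$. Call a job *firm* if all but one of its reduced costs $r_\mu(i,j)$ exceed $G+1/n$. Every cheap assignment places each firm job on its best machine. Condition on the set of firm jobs, on their best machines, and on all data of the other jobs. This information determines the set of cheap assignments.

Let $n_i$ be the number of firm jobs with best machine $i$, and write $\mathscr E(n_i)=q_in$. The expected number of non-firm jobs is at most $\nu(nG+1)$. By Hoeffding's inequality, except with probability $O(e^{-n^{1/3}})$, there are at most $n^{2/3}$ non-firm jobs and $|n_i-q_in|\le n^{2/3}$ for all $i$. Since $G/\mu_i\le nG$, for large $n$ condition (5) is then possible only if $n_i\ge\beta_in/2$ and $q_i\ge\beta_i/2$ for all $i\in I$.

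In that case the firm jobs are conditionally independent, and those on machine $i\in I$ have requirements with density at most $\phi/q_i\le2\phi/\beta_i$. A sum of $h$ independent variables with densities at most $\psi$ has density at most $\psi\sqrt{2/h}$ [16, Theorem 1.2]. Different machines have disjoint sets of firm jobs. So a given cheap assignment satisfies (5) with conditional probability at most
$$\prod_{i\in I}\frac{\theta'G}{\mu_i\sqrt n},$$
where $\theta'$ depends only on the model.

By Lemma 4.13, the expected number of cheap assignments is at most $e^\nu n^{1/4}$. Put
$$\xi=\theta'G\sqrt n\sum_{1\le l\le Hn}\frac1l=O\Big(\frac{\ln^3n}{\sqrt n}\Big).$$
Summing over $\mu$ gives
$$\sum_{\mu\ne0}\Pr(F_\mu)\le e^\nu n^{1/4}\big((1+\xi)^m-1\big)+O\big(n^me^{-n^{1/3}}\big)\to0 .\qquad\square$$

The same count extends the exact solvability result of Dyer and Frieze [6] beyond uniform coefficients.

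**Corollary 4.15.** *Under the hypotheses of Theorem 4.11, with probability one, for all large $n$ the GAP can be solved exactly in time $n^{O(1)}$, with an exponent depending on the model.*

**Proof.** Run the algorithm. Then list, by depth-first search, all assignments with $\sum_jr_\lambda(x(j),j)\le Z_n^{\rm GE}-Z_n^{\rm LPR}$. By (1), the list contains an optimal solution. Every partial assignment can be completed at no further reduced cost, so the search takes $O(mn)$ time per listed assignment.

For large $n$, all listed assignments are $(\mu,\theta\ln^2n/n)$-cheap. By Lemma 4.13, the expected number of such assignments, summed over all $\mu\in\Gamma_n$, is $n^{O(1)}$. Markov's inequality and the Borel–Cantelli lemma complete the proof. □

## 5. Summary

We have supplemented the dual-based greedy algorithm for the GAP with exchanges between pairs of machines. For a fixed number of machines the method runs in linear time, and under weaker hypotheses than those of [14, Theorem 4.19] its absolute error tends to zero with probability one. With the density bounds of Assumption 4.10, its distance to the LP bound is $O(\ln^2n/n)$. For independent coefficients with densities bounded above and below, the guarantee extends to polynomially many machines.

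Theorem 4.14 shows that the distance to the LP bound has the best possible order when assigning by cost alone overloads a machine in expectation. It leaves open whether a linear-time algorithm can come still closer to the integer optimum.

## Appendix

**Proof of Lemma 4.6.** Fix $i$ and $\mu\in\Lambda_i$. The points at which three weights coincide lie in finitely many affine subspaces of codimension two. Removing them from the connected open set $W$ leaves a connected open set $W'$ of full probability.

The points of $W'$ at which $i$ is the unique minimizer form an open set. Since $0<p_i(\mu)<1$, this set is neither empty nor all of $W'$. It therefore has a boundary point $w\in W'$. At $w$, the minimal weight is attained by $i$ and by exactly one other machine $k$. Choose $\gamma_0>0$ so that the closed ball of radius $2\gamma_0$ around $w$ lies in $W$, and so that all other weights at $w$ exceed the minimum by at least $2\gamma_0$.

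For all multipliers in a small neighborhood of $\mu$, the tie between $i$ and $k$ can be restored by changing the coordinate $c_k$ of $w$ by at most $\gamma_0$, while all other weights still exceed the minimum by at least $\gamma_0$. Cover each compact set $\Lambda_i$ by finitely many such neighborhoods. Let $W_0$ be the union of the corresponding closed balls, and let $\gamma_1$ be the least of the values $\gamma_0$.

Every $\mu\in\Lambda_i$ now has a machine $k$ and a point $w$ at which $f_\mu(i)=f_\mu(k)$ and all other weights are larger by at least $\gamma_1$. Moreover, the ball of radius $\gamma_1$ around $w$ lies in $W_0$.

Put $\gamma=\gamma_1/(3+H)$. Let $(a,c)$ be as in the lemma, with $|t|\le\tau\le\gamma$. The coordinate $c_k=c_i+\mu_ia_i-\mu_ka_k+t$ differs from that of $w$ by at most $(2+H)\gamma$, so $(a,c)\in W_0$. For $s\ne i,k$,
$$f_\mu(s)-f_\mu(i)\ge\gamma_1-(2+H)\gamma=\gamma>\tau/2 .$$
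This proves (i). It also proves (ii), because there $f_\mu(k)<f_\mu(i)$. □

**Proof of Lemma 4.8.** Write $\|\cdot\|$ for the Euclidean norm and $\operatorname{sinc}t=(\sin t)/t$. For $v\in\mathbb R^2$, put
$$\Phi(v)=\prod_{r=1}^N\cos(v^\top X_r/2),\qquad \chi(v)=\operatorname{sinc}^2(\varepsilon v_1/4)\operatorname{sinc}^2(\varepsilon v_2/4).$$
The function $h(x)=(1-2|x_1|/\varepsilon)_+(1-2|x_2|/\varepsilon)_+$ is at most the indicator of $\{|x|<\varepsilon/2\}$, and its Fourier transform is $(\varepsilon/2)^2\chi$. Fourier inversion gives $\int\chi=(4\pi/\varepsilon)^2$ and

$$\Pr\nolimits_\sigma(|U-u|<\varepsilon/2)\ge\Big(\frac{\varepsilon}{4\pi}\Big)^2\int_{\mathbb R^2}\chi(v)\Phi(v)\cos(v^\top u)\,dv .\tag{A.1}$$

*The region $\|v\|>1$.* We use $|\cos(t/2)|\le1-(1-\cos t)/4$ and $|\operatorname{sinc}t|\le1-\min\{t^2,1\}/7$. With the density bound, they give
$$\mathscr E\,|\cos(v^\top X_r/2)|\le1-p^3\big(1-\operatorname{sinc}(pv_1)\operatorname{sinc}(pv_2)\big)\le1-p^5/14 .$$
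By independence and Markov's inequality,
$$\int_{\|v\|>1}\chi|\Phi|\le\frac1{4N}\tag{A.2}$$
except with probability at most $64\pi^2N\varepsilon^{-2}e^{-p^5N/14}$.

*The region $\|v\|\le1$.* Consider the rectangle $[p/2,p]\times[-p/4,p/4]$ and its reflection in the diagonal. Each contains $X_r$ with probability at least $p^3/4$. Except with probability $2e^{-p^3N/32}$, each contains at least $p^3N/8$ of the vectors. For any $v$, all points $X$ of one of the two rectangles satisfy $|v^\top X|\ge p\|v\|/(4\sqrt2)$. Hence
$$\sum_r(v^\top X_r)^2\ge p^5N\|v\|^2/256 .$$
For $|t|\le1$ we have $e^{-t^2}\le\cos t\le e^{-t^2/2}$. With $s=p^5N/2048$, it follows that
$$e^{-N\|v\|^2/2}\le\Phi(v)\le e^{-s\|v\|^2}\qquad\text{for }\|v\|\le1 .$$
In this region $1/2\le\chi\le1$. Also $1-\cos(v^\top u)\le\|v\|^2|u|^2$. Therefore
$$\int_{\|v\|\le1}\chi(v)\Phi(v)\cos(v^\top u)\,dv\ge\frac\pi N\big(1-e^{-N/2}\big)-\frac{\pi|u|^2}{s^2}\ge\frac1N-\frac1{4N}$$
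whenever $|u|\le\kappa p^5\sqrt N$.

Together with (A.2), this shows that the right side of (A.1) is at least $\varepsilon^2/(32\pi^2N)\ge\kappa\varepsilon^2/N$. The two exceptional events do not depend on $u$, and their total probability is at most $700N\varepsilon^{-2}e^{-\kappa p^5N}$. □
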